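# Counting the level crossings of the logarithm of the empirical characteristic function for symmetric stable laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $\varphi_n$ is the empirical characteristic function of $n$ independent observations of a symmetric stable variable with index $\alpha$, and put $\hat r=-\ln|\varphi_n|$. The estimator of $\alpha$ studied by Lember and Krutto selects its arguments by solving $\hat r(u)=\rho$. We ask how many solutions this equation has, and find a phase transition at the Cauchy law. For $\alpha>1$ the solution is eventually unique. For $\alpha=1$ the number of solutions has a limit law with infinite mean. For $\alpha<1$ it grows like $n^{1/\alpha-1}$, and its limit law is that of a product of two independent factors, one given by a Poisson process and the other by the local time of a fractional Brownian motion with drift. As an application, we show that for $\alpha<1$ the choice of solution changes the estimate by an amount of exact order $n^{-1/(2-\alpha)}$.

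**Keywords:** Stable laws, empirical characteristic function, level crossings, local time

**MSC codes:** 60E07, 60F05, 60G22, 62F12

## 1 Introduction and preliminaries

Suppose that $X_1,\dots,X_n$ are independent with characteristic function $\varphi(u)=e^{-r(u)}$, where $r(u)=(\gamma|u|)^\alpha$, $\alpha\in(0,2]$ and $\gamma>0$. Write $\varphi_n(u)=n^{-1}\sum_je^{iuX_j}$ and $\hat r=-\ln|\varphi_n|$. Press [12] estimated $\alpha$ from the values of $\hat r$ at two fixed arguments. Krutto [8] proposed to fix two levels $\rho_1>\rho_2>0$ instead, which gives

$$\hat\alpha=\frac{\ln\rho_1-\ln\rho_2}{\ln u_1-\ln u_2},\qquad\text{where }\ \hat r(u_1)=\rho_1,\quad \hat r(u_2)=\rho_2. \tag{1.1}$$

Lember and Krutto [9] supported this rule by a deviation inequality for $\hat r$. Since $\hat r$ need not be monotone, they take an infimum over the solutions of the first equation and a supremum over those of the second. How many solutions are there, and does the choice matter?

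Fix a level $\rho>0$, let $u_o>0$ solve $r(u_o)=\rho$, and fix $\bar u>u_o$. The elements of

$$\mathcal U_n(\rho)=\{u\in(0,\bar u]:\hat r(u)=\rho\}$$

will be called *roots*, and $N_n$ denotes their number. Some bound $\bar u$ is needed, because $\varphi_n$ is almost periodic and so a level crossed once is crossed infinitely often. Its value does not affect the results.

We first define the limiting objects. Put

$$\lambda=\alpha\rho^{1-1/\alpha}e^{-\rho},\qquad c_\alpha=\frac{\Gamma(\alpha)}{\pi}\sin\frac{\pi\alpha}2,\qquad H=\frac\alpha2 .$$

For $\alpha<2$, let $(\xi_j)$ be a Poisson process on $\mathbb R\setminus\{0\}$ with intensity $\nu(dz)=\alpha c_\alpha|z|^{-1-\alpha}dz$, listed in order of decreasing modulus. Let $(\theta_j)$ be independent uniform angles, independent of $(\xi_j)$.

For $\alpha=1$, let $\mathcal N$ be the number of real zeros of

$$G(t)=-\lambda t+\sum_j\big(\cos(\xi_jt+\theta_j)-\cos\theta_j\big).$$

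For $\alpha<1$, let $B$ be a two-sided fractional Brownian motion with $\operatorname{Var}B(t)=|t|^{2H}$. Let $\ell$ be the total local time (occupation density) at $0$ of $B(t)+t$, $t\in\mathbb R$. Define independent variables $\Xi$ and $\Lambda$ by

$$\Xi=E\Big(\Big|\sum_j\xi_j\sin\theta_j\Big|\ \Big|\ (\xi_j)\Big),\qquad P(\Lambda\in dz)=z^{-1}P(\ell\in dz).$$

Lemma 2.5 shows that the last formula defines a probability distribution. Both variables are finite and strictly positive.

**Theorem 1.1.** *Fix $\alpha,\gamma,\rho,\bar u$ and let $n\to\infty$.*

*(i) If $1<\alpha\le2$, then almost surely $N_n=1$ for all large $n$. If $1<\alpha<2$, then*

$$n^{\alpha-1}P(N_n>1)\to\frac{2c_\alpha}{\pi\lambda^\alpha}\int_0^{\vartheta_1}\tan^2\vartheta\,\cos^\alpha\vartheta\,d\vartheta,$$

*where $\vartheta_1\in(0,\pi/2)$ solves $\tan\vartheta_1-\vartheta_1=\pi$.*

*(ii) If $\alpha=1$, then for every $k\ge1$*

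$$P(N_n=k)\to\frac1{\lambda k}E\big(|G'(0)|;\ \mathcal N=k\big).$$

*The limits form a probability distribution on the odd integers, and its mean is infinite.*

*(iii) If $0<\alpha<1$, then*

$$\frac{N_n}{n^{1/\alpha-1}}\Rightarrow\frac{\Xi\,\Lambda}{\lambda}.$$

The proof occupies Subsection 2.1. The picture behind (iii) has three scales. The roots form a cluster at a distance of order $n^{-1/2}$ from $u_o$. On the scale $n^{-1/(2-\alpha)}$, the function $\hat r$ resembles a fractional Brownian motion with drift, and $\Lambda$ measures the time it spends near the level. On the scale $n^{-1/\alpha}$ it is smooth, and the largest observations determine its mean absolute slope, which gives $\Xi$.

To our knowledge, the number of roots has not been studied before. The inequality of [9] and the functional limit theorem of Csörgő [3] locate the roots, but closeness in the supremum norm does not determine their number. Heathcote and Hüsler [7] studied the position of the first zero of $\operatorname{Re}\varphi_n$. Reeds [13] counted the spurious roots of the Cauchy likelihood equation. Those escape to infinity, whereas all the roots considered here converge to the correct value.

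The closest precedent for (iii) is the approximation of local time by the crossings of a mollified Gaussian process, as in Azaïs and Wschebor [1]. There the smoothing is done by a deterministic kernel and the normalization is deterministic. Here the smoothing comes from the finiteness of the sample, the process is not Gaussian on the scale of individual crossings, and the random factor $\Xi$ survives in the limit.

In Subsection 2.2 we find the order of the distance between the first and the last root. Section 3 applies this to the estimator (1.1), and Section 4 compares the resulting orders. All results concern symmetric laws with fixed $\alpha$.

**Preliminaries.** By rescaling we take $\gamma=1$, so that $\lambda=-\varphi'(u_o)$. We always assume that $n$ is large. Positive constants $c,C$ do not depend on $n$ or on the points at which $\varphi_n$ is evaluated. For $\alpha<2$ the density $p$ of $X=X_1$ is smooth, positive and unimodal, and [17]

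$$p(z)\sim\alpha c_\alpha|z|^{-1-\alpha},\qquad |z|\to\infty. \tag{1.2}$$

Put

$$Z=n\varphi_n,\quad \tilde Z=Z-n\varphi,\quad R=ne^{-\rho},\quad Y=|Z|-R,\quad I=[u_o-n^{-1/3},u_o+n^{-1/3}].$$

The roots are the zeros of $Y$ in $(0,\bar u]$. For all $u$ and all $h>0$,

$$E\sup_{|v-u|\le h}|\tilde Z(v)-\tilde Z(u)|\le C\sqrt{nh^\alpha}. \tag{1.3}$$

Indeed, the functions $e^{ivz}-e^{iuz}$ have the envelope $\min(2,h|z|)$, whose $L^2$ norm is at most $Ch^H$. Dividing the range of $v$ into $k$ equal parts gives $k$ brackets of size $C(h/k)^H$. So (1.3) follows from the bracketing maximal inequality [16, Corollary 19.35].

By (1.3), the event $\mathcal E_n=\{\sup_{[0,\bar u]}|\tilde Z|\le n^{3/5}\}$ has probability tending to one. On $\mathcal E_n$ we have $N_n\ge1$ and $|Z|\ge R/2$ on $I$, and every $u\in(0,\bar u]$ with $|Y(u)|\le1$ lies in the middle half of $I$.

Finally, if $u,v\in I$, $|Y(u)|\le1$, $|Y(v)|\le1$ and $|\tilde Z(u)|\le R/4$, then

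$$|\tilde Z(v)-\tilde Z(u)|\ge\tfrac14\lambda n|v-u|-2. \tag{1.4}$$

To see this, move from $Z(u)$ by the real amount $n(\varphi(v)-\varphi(u))$. The length of this move is at least $\lambda n|v-u|/2$ and is $o(n)$. It takes place in the sector $\operatorname{Re}z\ge|z|/2$, so it changes the modulus by at least half its length. The remaining increment $\tilde Z(v)-\tilde Z(u)$ must undo this change to within $2$.

## 2 Main results

### 2.1 Proof of Theorem 1.1

**The case $\alpha>1$.** There is $\eta>0$ such that $N_n=1$ whenever $\varphi_n$ is within $4\eta$ of $\varphi$ in $C^1[0,\bar u]$. Since $E|X|<\infty$, the uniform law of large numbers gives $\varphi_n\to\varphi$ in this norm, almost surely and in mean. This proves the first assertion.

Let $\alpha<2$. Fix a small $\epsilon<\lambda$ and call $X_j$ large if $|X_j|>\epsilon n$. Exactly one observation is large with probability $(1+o(1))n^{1-\alpha}\nu(|z|>\epsilon)$, and two or more are large with probability $o(n^{1-\alpha})$.

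Condition first on there being no large observation. This event has probability tending to one, so the convergence in mean persists. Talagrand's inequality [15, Theorem 1.4] states that if $S=\sup_f|\sum_jf(X_j)|$, $|f|\le b$ and $E\sup_f\sum_jf(X_j)^2\le v$, then

$$P(S>ES+t)\le K_0\exp\Big(-\frac t{K_0b}\ln\Big(1+\frac{tb}v\Big)\Big),$$

with a universal $K_0$. Apply it to the centred real and imaginary parts of $e^{iuz}$ and $ize^{iuz}$, with $b=2\epsilon n$, $v=Cn^{3-\alpha}$ and $t=\eta n$. The conditional probability of $N_n\ne1$ is then $O(n^{-(\alpha-1)\eta/(2K_0\epsilon)})$. This is $o(n^{1-\alpha})$ if $\epsilon$ is small enough.

Now condition on exactly one observation being large, and call it $n\xi$. Let $Z^o$ be the sum over the others. With probability tending to one, $|Z^o|=R$ at a unique point $u^*\in(0,\bar u]$, and all roots are within $C/n$ of $u^*$. Moreover $u^*\to u_o$ in probability, and in $C^1$ on bounded intervals

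$$Y(u^*+t/n)=-\lambda t+\cos(\xi t+nu^*\xi)+o_P(1).$$

The variable $\xi$ is independent of $u^*$. By (1.2) its density converges in $L^1$ to the normalized restriction of $\nu$ to $|z|>\epsilon$. By the Riemann–Lebesgue lemma, $nu^*\xi$ modulo $2\pi$ is asymptotically a uniform angle $\theta$ independent of $\xi$.

With $s=\xi t+\theta$, the limiting equation is Kepler's equation

$$s-(\xi/\lambda)\cos s=\theta,$$

whose solutions are almost surely simple. The solution is unique if $|\xi|\le\lambda$. If $|\xi|=\lambda/\cos\vartheta$, the left side decreases on one interval per period, by the amount $2(\tan\vartheta-\vartheta)$. There are then several solutions with probability $\min\{1,(\tan\vartheta-\vartheta)/\pi\}$. Integrating by parts against $\nu(|z|>\lambda/\cos\vartheta)=2c_\alpha\lambda^{-\alpha}\cos^\alpha\vartheta$ gives (i).

**Bounding joint probabilities.** For the rest of this section $\alpha\le1$. Put

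$$M=n^{1/\alpha},\qquad w=n^{-1/(2-\alpha)},\qquad\text{so that}\quad nw=\sqrt n\,w^H\ge1 .$$

Fix $m\ge1$ and consider points $v_1<\dots<v_m$ of $I$, written as

$$v_1=u_o+x/\sqrt n,\qquad v_k=v_1+wt_k,\qquad 0=t_1<\dots<t_m.$$

Set $W_1=Z(v_1)$ and $h_1=1$. For $k\ge2$ set $W_k=Z(v_k)-Z(v_{k-1})$ and $h_k=v_k-v_{k-1}$. Let $s_k=(1+nh_k^\alpha)^{1/2}$. The vector $W\in\mathbb C^m$ is a sum of $n$ independent terms with characteristic function $\psi(a)=Ee^{if(X)}$, $a\in\mathbb C^m$, where

$$f(z)=\operatorname{Re}\Big(a_1e^{iv_1z}+\sum_{k\ge2}a_k(e^{iv_kz}-e^{iv_{k-1}z})\Big).$$

The second half of the next proof adapts the duality argument for Gaussian local nondeterminism (see Pitt [11]).

**Lemma 2.1.** *For every $K$ there is $c>0$ such that $1-|\psi(a)|\ge c\sum_kh_k^\alpha|a_k|^2$ whenever $|a|\le K$.*

*Proof.* With $\theta=\arg\psi(a)$ we have $1-|\psi(a)|=E(1-\cos(f(X)-\theta))$. Note that $|f|+|f'|\le C$. Put $b=\pi/u_o$ and $g(z)=f(z+b)-f(z)$. For every integer $l$,

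$$\int_{lb}^{(l+2)b}(1-\cos(f-\theta))\ge c\int_{lb}^{(l+1)b}g^2 .$$

If $f-\theta$ stays within $\pi/2$ of one multiple of $2\pi$, this follows from $1-\cos y\ge y^2/3$ for $|y|\le\pi/2$. Otherwise $f-\theta$ is somewhere at distance at least $\pi/2$ from $2\pi\mathbb Z$. The left side is then at least $c$, since $f'$ is bounded, while $g$ is bounded. Summing over $l$ and using (1.2),

$$1-|\psi(a)|\ge c\int g(z)^2(1+|z|)^{-1-\alpha}dz. \tag{2.1}$$

Fix $k$. Let $\chi$ be the trapezoidal function that rises from $0$ to $1$ on $[v_{k-1},v_k]$ (on $[u_o/2,3u_o/4]$ if $k=1$) and returns to $0$ on $[5u_o/4,3u_o/2]$. The function $\chi(v)/(e^{ivb}-1)$ has total variation at most $C$, and its derivative has total variation at most $C/h_k$. Hence it equals $\int e^{ivz}\zeta(z)\,dz$ with

$$|\zeta(z)|\le C\min(1,|z|^{-1},h_k^{-1}z^{-2}).$$

Since $\chi$ is $0$ at $v_1,\dots,v_{k-1}$ and at negative points, and $1$ at $v_k,\dots,v_m$, we have $\int g\zeta=a_k/2$. Also $\int|\zeta|^2(1+|z|)^{1+\alpha}dz\le Ch_k^{-\alpha}$. The Cauchy–Schwarz inequality and (2.1) give $h_k^\alpha|a_k|^2\le C(1-|\psi(a)|)$. ∎

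Fix a truncation level $L\ge1$ and define

$$\Omega_n=\Big\{\max_j|X_j|\le LM\Big\},\qquad D(v)=\frac1M\sum_jiX_je^{ivX_j}1\{|X_j|\le LM\},$$

$$\Theta=1+\sum_{k\le m}\Big(\frac{|W_k-EW_k|}{s_k}+|D(v_k)|\Big).$$

On $\Omega_n$ we have $Y'/M=\operatorname{Re}(D\bar Z/|Z|)$. By the two *halves* of the sample we mean the first $\lfloor n/2\rfloor$ observations and the remaining ones.

**Lemma 2.2.** *Let $F=\{|Y(v_k)|\le1\text{ for all }k\le m\}$. For every $q\ge1$ there is $C$ such that, for every event $A$ determined by one half of the sample,*

$$E(\Theta^q;F\cap A)\le C\,P(A)^{1/2}(1+|x|+t_m)^{-q}\prod_ks_k^{-1}.$$

*Proof.* The summands of $W_k/s_k$ and $D(v_k)$ are bounded and have bounded total variance. Unimodality implies that $zp(z)$ has bounded variation, so integration by parts gives $|ED(v_k)|\le Cn/M\le C$. By Bernstein's inequality, every moment of $\Theta$ is bounded. The same holds for the analogous variables $\Theta^{(1)},\Theta^{(2)}$ formed from the two halves, and $\Theta\le\Theta^{(1)}+\Theta^{(2)}$.

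Esseen's inequality [4] bounds the probability of a unit ball by $C$ times the integral over $|a|\le1$ of the modulus of the characteristic function. With Lemma 2.1 it gives

$$\sup_zP(|W-z|\le1)\le C\prod_ks_k^{-2}, \tag{2.2}$$

and the same bound for the sum over either half. Conditioning on one half and applying this bound to the other, we get

$$E(\Theta^q;|W-z|\le1)\le C\prod_ks_k^{-2},\qquad P(A,\ |W-z|\le1)\le CP(A)\prod_ks_k^{-2}.$$

On $\{|W-z|\le1\}$ we have $1+|z_k-EW_k|/s_k\le2\Theta$. Since $q$ is arbitrary, the Cauchy–Schwarz inequality yields

$$E(\Theta^q;A,\ |W-z|\le1)\le CP(A)^{1/2}\prod_k(s_k+|z_k-EW_k|)^{-2}.$$

Integrate this over those $z\in\mathbb C^m$ whose partial sums all lie within $m+1$ of the circle of radius $R$ about $0$. The left side gives at least $cE(\Theta^q;F\cap A)$. For any circle and any $z_0\in\mathbb C$,

$$\oint(s+|z-z_0|)^{-2}|dz|\le C/s, \tag{2.3}$$

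because the part of a circle inside a disc of radius $t$ has length at most $2\pi t$. Integrating successively over $z_m,\dots,z_1$, we obtain

$$E(\Theta^q;F\cap A)\le CP(A)^{1/2}\prod_ks_k^{-1}.$$

As $q$ is arbitrary, it remains to show that $\Theta\ge c(1+|x|+t_m)^{1/2}$ on $F$. First, $|\tilde Z(v_1)|\ge\lambda\sqrt n|x|/2-1$, so $\Theta\ge c|x|$. Next, let $t_m\ge1$ and $h=wt_m$, so that $t_m^{1-H}=\sqrt n\,h^{1-H}\le\sqrt n$. If $|\tilde Z(v_1)|>R/4$, then $\Theta\ge c\sqrt n$. Otherwise apply (1.4) to $v_1,v_m$ and use $s_k\le\sqrt{2nh^\alpha}$ for $k\ge2$. In both cases $\Theta\ge ct_m^{1-H}\ge ct_m^{1/2}$. ∎

**Smoothing the count.** For $\delta\in(0,1)$, let $\kappa$ be the triangular probability density on $[-\delta,\delta]$. Define a random measure on $I$ and its total mass by

$$\mu_n(du)=\frac nM1_{\Omega_n}\kappa(Y(u))\,|Y'(u)|\,du,\qquad Q_n=\mu_n(I).$$

**Lemma 2.3.** *For every $\epsilon>0$,*

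$$\lim_{L\to\infty}\limsup_{\delta\to0}\limsup_{n\to\infty}P\big(|nN_n/M-Q_n|>\epsilon\big)=0 .$$

*Proof.* We first bound the density $p_u$ of $Y(u)$, where $u=u_o+x/\sqrt n\in I$. Take $m=1$. Van der Corput's lemma, applied on each period and summed using unimodality, gives $|\psi(a)|\le C|a|^{-1/2}$. Together with Lemma 2.1 this gives $\int|\psi|^{\lfloor n/2\rfloor}\le C/n$. So the sum over either half has a density bounded by $C/n$.

Conditioning on halves as before, the density of $Z(u)$ at $z$ is at most $Cn^{-1}(1+|z-EZ(u)|/\sqrt n)^{-4}$. By (2.3), $p_u(y)\le Cn^{-1/2}(1+|x|)^{-2}$ for $|y|\le2$. Thus

$$\int_I\sup_{|y|\le2}p_u(y)\,du\le C_1/n, \tag{2.4}$$

with $C_1$ independent of $L$ and $\delta$.

Fix $\eta>0$ and call $u$ *flat* if $|Y'(u)|<\eta M$. Let $N(y)$ count the solutions of $Y=y$ in the interior of $I$, and let $N^\flat(y)$ count the flat ones. For small $\tau$, each flat solution is surrounded by an interval of length $2\tau/(\eta M)$ on which $|Y-y|\le\tau$. Letting $\tau\to0$, Fatou's lemma and (2.4) give

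$$EN^\flat(y)\le C_1\eta M/n,\qquad|y|\le1. \tag{2.5}$$

By (1.2), $M^{-2}\sum_jX_j^2$ is tight. On the event $\mathcal E_{n,K}=\mathcal E_n\cap\{\sum_jX_j^2\le KM^2\}$ we have, throughout $I$,

$$|Y''|\le|Z''|+|Z'|^2/|Z|\le(1+2e^\rho)\sum_jX_j^2\le K'M^2,\qquad K'=(1+2e^\rho)K.$$

Let $\delta\le\eta^2/(8K')$, and let $u$ be a non-flat point with $|Y(u)|\le\delta$. Within distance $\eta/(2K'M)$ of $u$ we have $|Y'|\ge\eta M/2$, so $Y$ takes there every value in $[-\delta,\delta]$. By Rolle's theorem, these neighbourhoods are disjoint for distinct solutions at one level. Therefore

$$|N(y)-N_n|\le N^\flat(y)+N^\flat(0),\qquad|y|\le\delta.$$

On $\Omega_n$, the area formula gives $Q_n=(n/M)\int\kappa(y)N(y)\,dy$. By (2.5), the probability in the lemma is at most

$$P(\Omega_n^c)+P(\mathcal E_{n,K}^c)+2C_1\eta/\epsilon.$$

Since $P(\Omega_n^c)\le CL^{-\alpha}$, and $K$ and $\eta$ are arbitrary, the lemma follows. ∎

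**A local limit theorem.** We need a limit theorem that is local in $Z$ and holds jointly with the weak convergence of $D$. Its proof uses the classical method of Stone [14] and Breiman [2, Chapter 10].

**Lemma 2.4.** *Let $(S_n,T_n)$ be a sum of $n$ i.i.d. vectors whose law depends on $n$, and let $\psi_n$ be the characteristic function of one summand of $S_n$. Let $z_n$ be deterministic, and let $\Sigma_n$ be diagonal matrices whose diagonal entries tend to infinity. Assume that:*

1. *$\Sigma_n^{-1}(S_n-z_n)$ converges weakly to a Gaussian vector $S$ with density $p_S$;*
2. *$T_n\Rightarrow T$, where $T$ is infinitely divisible without Gaussian part;*
3. *for every $K$ there is $c>0$ such that $n(1-|\psi_n(a)|)\ge c|\Sigma_na|^2$ for $|a|\le K$.*

*Then, for every continuous $f$ with compact support,*

$$\det\Sigma_n\;Ef(S_n-z_n,T_n)\to p_S(0)\int Ef(z,T)\,dz .$$

*Proof.* Any joint subsequential limit is infinitely divisible. Its Lévy measure lives on the $T$ coordinates and its Gaussian part on the $S$ coordinates. So there is joint convergence, with $S$ and $T$ independent.

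For real random variables $U,U'$, the inequality $1-\cos(y+y')\le2(1-\cos y)+2(1-\cos y')$ implies

$$1-|Ee^{i(U+U')}|\ge\tfrac12(1-|Ee^{iU}|)-(1-|Ee^{iU'}|).$$

Fix $b$ and let $U'$ be one summand of $\langle b,T_n\rangle$. Then $n(1-|Ee^{iU'}|)$ is bounded, because $Ee^{i\langle b,T\rangle}\neq0$. Consequently

$$|Ee^{i\langle a,S_n\rangle+i\langle b,T_n\rangle}|\le Ce^{-c|\Sigma_na|^2},\qquad|a|\le K.$$

Take a continuous integrable $f_0>0$ whose Fourier transform has compact support, for instance a product of functions $(\sin^2z+\sin^2\pi z)/z^2$. Fourier inversion and dominated convergence give, for all $b,b'$,

$$\det\Sigma_n\;E\big(f_0(S_n-z_n)e^{i\langle b',S_n-z_n\rangle+i\langle b,T_n\rangle}\big)\to p_S(0)\,Ee^{i\langle b,T\rangle}\int f_0(z)e^{i\langle b',z\rangle}dz .$$

By Lévy's continuity theorem, the corresponding finite measures converge weakly. Integrate $f/f_0$ against them. ∎

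**The moments of $Q_n$.** Fix $L$ and $\delta$. Changing variables from $(v_k)$ to $(x,t)$,

$$EQ_n^m=m!\int_{0<t_2<\dots<t_m}\int_{\mathbb R}\Psi_n(x,t)\,dx\,dt,$$

$$\Psi_n=\sqrt n\,(nw)^{m-1}E\Big(\prod_k\kappa(Y(v_k))\frac{|Y'(v_k)|}M;\ \Omega_n\Big),$$

where $\Psi_n=0$ if some $v_k\notin I$. Since $s_k\ge nw(t_k-t_{k-1})^H$ for $k\ge2$, Lemma 2.2 gives, for every $q$,

$$\Psi_n(x,t)\le C(1+|x|+t_m)^{-q}\prod_{k\ge2}(t_k-t_{k-1})^{-H}. \tag{2.6}$$

This bound is integrable for large $q$, so it suffices to find $\lim\Psi_n$ for almost every $(x,t)$.

For fixed $(x,t)$, Lemma 2.2 also shows that $\{\Theta>K\}$ contributes $O(1/K)$ to $\Psi_n$. In computing the limit we may therefore impose any cutoff that has no effect on $\{\Theta\le K\}$, and remove it afterwards by monotone convergence.

We shall use Carleman's criterion in the following form: a finite measure on $[0,\infty)$ whose $m$-th moment is at most $C^m(m!)^2$ is determined by its moments among measures on $[0,\infty)$.

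**The case $\alpha<1$.** Here $nw\to\infty$ and $Mw\to\infty$. Fix $x$ and rationally independent $t_2,\dots,t_m$. We apply Lemma 2.4 with $S_n=W$ and

$$T_n=\big(D(v_1),\dots,D(v_m),\ \#\{j:|X_j|>LM\}\big).$$

The matrix $\Sigma_n$ multiplies the first complex coordinate by $\sqrt n$ and the others by $nw$. Condition 3 is Lemma 2.1.

The covariances of $W$ are computed from $\varphi(u-v)=1-(1+o(1))|u-v|^\alpha$ and from $\varphi(u+v)$, $\varphi(u)$, $\varphi(v)$, which are smooth for $u,v$ near $u_o$. By Lindeberg's theorem, $\Sigma_n^{-1}(W-EW)$ has a nondegenerate Gaussian limit. Its first coordinate is independent of the others, which are the increments over $[t_{k-1},t_k]$ of $B+iB^*$, with $B^*$ an independent copy of $B$. Let $g_0$ be the density of the real part of the first coordinate, and let $g_t$ be the density of $(B(t_2),\dots,B(t_m))$.

For every nonzero integer vector $(l_k)$ we have $M|\sum_kl_kv_k|\to\infty$. By (1.2) and the Riemann–Lebesgue lemma, the points $(X_j/M,(e^{iv_kX_j})_k)$ converge to the marked Poisson process $(\xi_j,(e^{i\theta_{jk}})_k)$, with independent uniform angles $\theta_{jk}$. The observations with $|X_j|\le\epsilon M$ contribute $O(\epsilon^{1-\alpha})$ to $D$ in $L^1$. So condition 2 holds, and the limit of $D(v_k)$ is $\sum_{|\xi_j|\le L}i\xi_je^{i\theta_{jk}}$. These $m$ limits are conditionally independent given $(\xi_j)$.

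For $y\in\mathbb R^m$ put $\bar y_k=\sqrt n\,y_1+nw(y_2+\dots+y_k)$. Insert into the definition of $\Psi_n$ the identity

$$1=\sqrt n\,(nw)^{m-1}\int\prod_k\kappa(\operatorname{Im}Z(v_k)-\bar y_k)\,dy .$$

The two prefactors multiply to $\det\Sigma_n$. By cutoffs, we may assume that $y$ and $T_n$ are bounded and that $\operatorname{Re}Z(v_k)>0$. Put

$$z_k=\sqrt{R^2-\bar y_k^2}+i\bar y_k=R+O(1)+i\bar y_k.$$

Where the integrand is nonzero, $Z(v_k)-z_k$ is bounded, and uniformly

$$Y(v_k)=\operatorname{Re}(Z(v_k)-z_k)+o(1),\qquad Y'(v_k)/M=\operatorname{Re}D(v_k)+o(1).$$

By (2.2), these errors are negligible and bounded convergence applies to the integral over $y$. Finally,

$$\frac{z_1-EW_1}{\sqrt n}\to\lambda x+iy_1,\qquad\frac{z_k-z_{k-1}-EW_k}{nw}\to\lambda(t_k-t_{k-1})+iy_k .$$

Applying Lemma 2.4 and integrating over $y$, we obtain

$$\Psi_n(x,t)\to g_0(\lambda x)\,g_t(\lambda t)\,E(\Xi^m;|\xi_1|\le L).$$

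We have $\int g_0(\lambda x)\,dx=1/\lambda$. Self-similarity gives $\int g_t(\lambda t)\,dt=\lambda^{1-m}\int g_t(t)\,dt$. By Lemma 2.5 below and the identity $E\Lambda^m=E\ell^{m-1}$,

$$EQ_n^m\to\lambda^{-m}E(\Xi^m;|\xi_1|\le L)\,E\Lambda^m .$$

The sum $\sum_{|\xi_j|\le L}|\xi_j|$ has exponential moments, so these limits are at most $C^m(m!)^2$. Hence $Q_n\Rightarrow1\{|\xi_1|\le L\}\,\Xi\Lambda/\lambda$ for every $\delta$. Lemma 2.3 now gives (iii).

**The case $\alpha=1$.** We first record some properties of $G$. Let $G_L$ be defined like $G$, using only the points with $|\xi_j|\le L$. Its partial sums form an $L^2$-bounded martingale in the Bergman space of each disc. Since $G-G_L$ is a finite trigonometric sum, $G$ is entire. Shifting each $\theta_j$ by $\xi_js$ shows that $G$ has stationary increments conditionally on $(\xi_j)$.

The centred Poisson integral $G_L(t)+\lambda t$ has jumps at most $2$ and variance at most $|t|$. By Bernstein's inequality, for each $\epsilon>0$,

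$$P(|G_L(t)+\lambda t|>\epsilon|t|)\le2e^{-c|t|}. \tag{2.7}$$

The process $G_L'$ is stationary and has exponential moments. Applying the Borel–Cantelli lemma to (2.7) at the integers, and to $\int_k^{k+1}|G_L'|$, we get $G(t)/t\to-\lambda$ as $|t|\to\infty$.

By analyticity, $G(s)$ is a critical value of $G$ for only countably many $s$. By Fubini's theorem and stationarity of increments, $G(0)=0$ is almost surely not a critical value. So all zeros of $G$ are simple, and $\mathcal N$ is finite and odd.

Now $M=n$ and $w=1/n$. Apply Lemma 2.4 with $S_n=Z(v_1)$ and $\Sigma_n=\sqrt n$, adding to $T_n$ the coordinates

$$Z(v_k)-Z(v_1)=\sum_je^{iv_1X_j}(e^{it_kX_j/n}-1).$$

The points $(X_j/n,e^{iv_1X_j})$ converge to $(\xi_j,e^{i\theta_j})$. Uniformly in $v\in I$, the contribution to $Z'(v)/n$ of the observations with $|X_j|\le\epsilon n$ has variance at most $\epsilon$ and mean

$$-\frac2\pi\int_0^{\epsilon n}\frac{z\sin vz}{1+z^2}\,dz\to-\lambda .$$

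Their contribution to $Z(v_k)-Z(v_1)$ is obtained by integration. So condition 2 holds. On $\{|\xi_1|\le L\}$, the real parts of the limits of $Z(v_k)-Z(v_1)$ and $D(v_k)$ are $G(t_k)$ and $G'(t_k)$.

We repeat the preceding computation, inserting only the factor with $y_1$. After the cutoffs,

$$Y(v_k)=\operatorname{Re}(Z(v_1)-z_1)+\operatorname{Re}(Z(v_k)-Z(v_1))+o(1),$$

and therefore

$$\Psi_n(x,t)\to g_0(\lambda x)\int E\Big(\prod_k\kappa(y+G(t_k))\,|G'(t_k)|;\ |\xi_1|\le L\Big)dy .$$

The integrand vanishes unless $|y|\le1$ and $|G_L(t_m)|\le2$. By (2.7) and Hölder's inequality, the integral is at most $C^mm!\,e^{-ct_m}$. Hence $\lim EQ_n^m\le C^m(m!)^2$.

The same integral is invariant under a common translation of the $t_k$. Writing $J_y=\int\kappa(y+G(t))|G'(t)|\,dt$, we get

$$EQ_n^m\to\frac1\lambda\int\kappa(y)\,E\big(|G'(0)|J_y^{m-1};\ |\xi_1|\le L\big)\,dy .$$

By the method of moments, the finite measures $zP(Q_n\in dz)$ converge weakly. Let $f$ be continuous and supported in $[k-\frac12,k+\frac12]$, with $f(k)=1$. Then

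$$Ef(Q_n)\to\frac1\lambda\int\kappa(y)\,E\Big(|G'(0)|\frac{f(J_y)}{J_y};\ |\xi_1|\le L\Big)dy .$$

The zeros of $G$ are simple and $|G(t)|\to\infty$. So, by the area formula, $J_y=\mathcal N$ for all $|y|\le\delta$ once $\delta$ is small. Let $\delta\to0$ by dominated convergence and $L\to\infty$ by monotone convergence. Lemma 2.3 then gives the asserted limit of $P(N_n=k)=Ef(N_n)$.

By Lemma 2.3 and (2.6), $N_n$ is tight. Since $P(N_n\ge1)\to1$, the limits sum to one. The mean of the limit law is $E|G'(0)|/\lambda$, which is infinite because $G'(0)+\lambda=-\sum_j\xi_j\sin\theta_j$ is a Cauchy variable. This proves (ii).

**The existence of $\Lambda$.** It remains to prove the lemma used for $\alpha<1$. The identity $E(1/\ell)=1$ is what excludes an atom at zero in the limit law.

**Lemma 2.5.** *Let $H<1/2$. Then $\ell>0$ almost surely, $E(1/\ell)=1$, and for $m\ge2$*

$$E\ell^{m-1}=m!\int_{0<t_2<\dots<t_m}g_t(t)\,dt\le C^mm!\,.$$

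*Proof.* Put $V(t)=B(t)+t$. Fractional Brownian motion has a jointly continuous local time [6]. On bounded intervals the laws of $V$ and $B$ are equivalent, by the Cameron–Martin theorem, and $V(t)/t\to1$ as $|t|\to\infty$. So $V$ has local times $\ell(y,J)$ on intervals $J$, and a continuous total local time $\ell(y)$, with $\ell(0)=\ell$.

Let $\beta$ be the Brownian motion in the moving average representation of $B$ [10], and let $(\mathcal F_t)$ be its augmented filtration. For a finite stopping time $\tau\ge0$,

$$V(\tau+s)-V(\tau)=f(s)+B^o(s),\qquad B^o(s)=c\int_0^s(s-v)^{H-1/2}d\beta(\tau+v), \tag{2.8}$$

where $f$ is $\mathcal F_\tau$-measurable, and $B^o$ is $H$-self-similar and independent of $\mathcal F_\tau$. In particular $\operatorname{Var}(B(t+s)\mid\mathcal F_t)=cs^{2H}$. Thus

$$g_t(t)\le C^m\exp\big(-\tfrac12t_m^{2-2H}\big)\prod_{k\ge2}(t_k-t_{k-1})^{-H}.$$

By Dirichlet's formula, the integral of this bound is at most

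$$C^m\,\frac{\Gamma((m-1)/2)}{\Gamma((m-1)(1-H))}\le C^m.$$

The same estimate justifies the usual moment formula $E\ell^{m-1}=\int_{\mathbb R^{m-1}}g_t(t)\,dt$. By stationarity of increments, the $m!$ orderings of $0,t_2,\dots,t_m$ contribute equally. This proves the last assertion.

We next show that $\ell(y)>0$ almost surely for each fixed $y>0$. Consider

$$O_k(t)=\sum_{j=1}^k2^{jH}\operatorname{osc}\big(B,[t,t+2^{1-j}]\big).$$

It has mean $Ck$, and it is a supremum of centred Gaussian variables. Their variances are at most $Ck$, since for $2H\le1$ the covariance of two increments is bounded in modulus by the smaller of their variances. Gaussian concentration gives $P(O_k(t)>Kk)\le4^{-k}$ for a large constant $K$. Apply the Borel–Cantelli lemma over $t\in2^{-k}\mathbb Z\cap[0,k]$. Almost surely, for all $t\ge0$ simultaneously,

$$\limsup_{k\to\infty}\frac1k\sum_{j\le k}2^{jH}\operatorname{osc}\big(V,[t,t+2^{-j}]\big)\le K. \tag{2.9}$$

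In (2.8), let $\tau$ be the first positive time at which $V=y$. The Cesàro means of $2^{jH}\sup_{[0,2^{-j}]}|B^o|$ have constant expectation, so their lower limit is finite by Fatou's lemma. Combining this with (2.9) at $t=\tau$, we find a sequence $h\downarrow0$ and a finite $K_1$, both $\mathcal F_\tau$-measurable, such that $|f|\le K_1h^H$ on $[0,h]$.

For such $h$ and $\eta\le h^H$, consider

$$\frac1{2\eta}\int_{h/2}^h1\{|f(s)+B^o(s)|<\eta\}\,ds.$$

Given $\mathcal F_\tau$, its mean is at least $c(K_1)h^{1-H}$. Its second moment is at most $Ch^{2-2H}$, because the density of $(B^o(s),B^o(s'))$ is at most $Ch^{-H}|s-s'|^{-H}$. Using the Paley–Zygmund inequality and letting $\eta\to0$,

$$P\big(\ell(y,[\tau,\tau+h])>0\mid\mathcal F_\tau\big)\ge c'(K_1)>0.$$

So the event that $\ell(y,[\tau,\tau+h])>0$ for all $h>0$ has positive conditional probability almost surely. This event belongs to $\mathcal F_{\tau+}=\mathcal F_\tau$, so it has probability one.

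Finally, $\ell(V(t))$ has the law of $\ell$ for every $t$. By the occupation formula it is positive for almost every $t$, so $\ell>0$ almost surely. The same formula gives, for $b>0$,

$$b\,E\frac1\ell=E\int_0^b\frac{dt}{\ell(V(t))}=E\int\frac{\ell(y,[0,b])}{\ell(y)}1\{\ell(y)>0\}\,dy .$$

The last integrand is at most $1$ and vanishes outside $V([0,b])$. By the positivity just proved, it equals $1$ for almost every $y$ with $\sup_{t\le0}V(t)<y<\inf_{t\ge b}V(t)$. So the right side lies between $b-2E\sup_{t\le0}V(t)$ and $b+Cb^H$. The expected supremum is finite, since a Gaussian process that is almost surely bounded above has an integrable supremum. Divide by $b$ and let $b\to\infty$. ∎

### 2.2 Bounding the distance between the roots

Let $\Delta_n$ be the diameter of $\mathcal U_n(\rho)$, taken as $0$ if the set is empty.

**Theorem 2.1.** *If $\alpha\le1$, then $n^{1/(2-\alpha)}\Delta_n$ is bounded in probability. If $\alpha<1$, it is also bounded away from zero in probability.*

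*Proof.* Fix $\epsilon>0$. By Theorem 1.1 and Lemma 2.3, there are $a>0$ and $L$ such that

$$\liminf_nP(Q_n>a)\ge1-\epsilon\quad\text{for all small }\delta. \tag{2.10}$$

*Upper bound.* Fix such a $\delta$ and let $b\ge16/\lambda$. For $l=1,2$, let $\tilde Z^{(l)}$ be the centred sum over the $l$-th half of the sample. Let $A_u^{(l)}$ be the event that

$$|\tilde Z^{(l)}(v)-\tilde Z^{(l)}(u)|\ge\lambda n|v-u|/16\quad\text{for some $v$ with }|v-u|\ge bw .$$

Applying (1.3) with $h=2^jbw$, $j\ge1$, we get $P(A_u^{(l)})\le Cb^{H-1}$.

On $\mathcal E_n\cap\{\Delta_n>2bw\}$, every $u\in I$ is farther than $bw$ from some root. If also $|Y(u)|\le1$, then (1.4) shows that $A_u^{(1)}$ or $A_u^{(2)}$ occurs. Lemma 2.2 with $m=1$ and $q=2$ therefore gives

$$E(Q_n;\ \mathcal E_n,\ \Delta_n>2bw)\le Cb^{(H-1)/2}.$$

By (2.10), $\limsup_nP(\Delta_n>2bw)\le\epsilon+Ca^{-1}b^{(H-1)/2}$. This is less than $2\epsilon$ for large $b$.

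*Lower bound.* Let $\alpha<1$. We use the notation of the proof of Lemma 2.3. Choose $K$ so that $\limsup_nP(\mathcal E_{n,K}^c)\le\epsilon$. By (2.4), the flat points carry expected $\mu_n$-mass at most $C_1\eta$, whatever $\delta$ is. Take $\eta=\epsilon a/(2C_1)$, and then take $\delta\le\eta^2/(8K')$ small enough for (2.10).

On $\mathcal E_{n,K}$, every non-flat point with $|Y|\le\delta$ is within $C/M=o(w)$ of a root. Hence, with probability at least $1-3\epsilon-o(1)$, the measure $\mu_n$ gives mass at least $a/2$ to the points within $C/M$ of a root. If in addition $\Delta_n\le bw$, where $b>0$ is fixed, then

$$\mu_n\otimes\mu_n\{(u,v):|u-v|\le2bw\}\ge a^2/4.$$

By (2.6) with $m=2$, the left side has expectation at most $Cb^{1-H}$. So $\limsup_nP(\Delta_n\le bw)\le4\epsilon$ for small $b$. ∎

## 3 Application of Theorem 2.1

We return to the estimator (1.1). Let $u_k^o>0$ solve $r(u_k^o)=\rho_k$, and fix $\bar u>u_1^o$. Let $\hat\alpha^-$ and $\hat\alpha^+$ be the smallest and largest values of (1.1) over all $u_1\in\mathcal U_n(\rho_1)$ and $u_2\in\mathcal U_n(\rho_2)$. They are well defined with probability tending to one. The rule of [9], restricted to $(0,\bar u]$, then gives $\hat\alpha^+$.

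**Theorem 3.1.** *For every $\alpha\in(0,2]$ and every measurable choice of roots, $\sqrt n(\hat\alpha-\alpha)$ converges weakly to the centred normal law with variance*

$$\frac{\alpha^2}{\ln^2(\rho_1/\rho_2)}\operatorname{Var}\Big(\frac{e^{\rho_1}}{\rho_1}\cos(u_1^oX)-\frac{e^{\rho_2}}{\rho_2}\cos(u_2^oX)\Big).$$

*The difference $\hat\alpha^+-\hat\alpha^-$ is almost surely zero for large $n$ if $\alpha>1$, and is $O_P(1/n)$ if $\alpha=1$. If $\alpha<1$, then $n^{1/(2-\alpha)}(\hat\alpha^+-\hat\alpha^-)$ is bounded away from both $0$ and $\infty$ in probability.*

*Proof.* By (1.3), all roots at level $\rho_k$ tend to $u_k^o$ in probability. Also by (1.3), uniformly over these roots,

$$r(u_k)-\rho_k=r(u_k)-\hat r(u_k)=e^{\rho_k}\operatorname{Re}(\varphi_n-\varphi)(u_k^o)+o_P(n^{-1/2}).$$

Since $\alpha/\hat\alpha=\ln(r(u_1)/r(u_2))/\ln(\rho_1/\rho_2)$, the first assertion follows from the central limit theorem and the delta method. The remaining assertions follow from Theorems 1.1(i) and 2.1, because

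$$\frac1{\hat\alpha^-}-\frac1{\hat\alpha^+}=\frac1{\ln(\rho_1/\rho_2)}\sum_{k=1,2}\ln\frac{\max\mathcal U_n(\rho_k)}{\min\mathcal U_n(\rho_k)}.\qquad∎$$

## 4 Comparison of the orders

By Theorem 3.1, a numerical routine may return any root in $(0,\bar u]$ without changing the limit law of $\hat\alpha$. For $\alpha<1$, however, the ratio of the resulting ambiguity to the standard error decays only like $n^{-\alpha/(4-2\alpha)}$. The table lists these orders, with constants and random factors omitted.

| $\alpha$ | $N_n$ | $\hat\alpha^+-\hat\alpha^-$ | Ratio to $n^{-1/2}$ | Ratio at $n=10^4$ |
|---|---|---|---|---|
| 0.2 | $n^4$ | $n^{-5/9}$ | $n^{-1/18}$ | 0.60 |
| 0.5 | $n$ | $n^{-2/3}$ | $n^{-1/6}$ | 0.22 |
| 0.8 | $n^{1/4}$ | $n^{-5/6}$ | $n^{-1/3}$ | 0.05 |

At $\alpha=1/2$, a lower bound often imposed in practice (see [5, 9]), the number of roots is of the same order as the sample size. For smaller $\alpha$, with probability tending to one, the equation $\hat r(u)=\rho$ has more solutions than there are observations.

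## References

[1] Azaïs, J.-M. and M. Wschebor (1996). Almost sure oscillation of certain random processes. *Bernoulli* 2, 257–270.

[2] Breiman, L. (1968). *Probability*. Reading, MA: Addison-Wesley.

[3] Csörgő, S. (1981). Limit behaviour of the empirical characteristic function. *Ann. Probab.* 9, 130–144.

[4] Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.

[5] Kogon, S. M. and D. B. Williams (1998). Characteristic function based estimation of stable distribution parameters. In *A Practical Guide to Heavy Tails*, pp. 311–335. Boston: Birkhäuser.

[6] Geman, D. and J. Horowitz (1980). Occupation densities. *Ann. Probab.* 8, 1–67.

[7] Heathcote, C. R. and J. Hüsler (1990). The first zero of an empirical characteristic function. *Stochastic Process. Appl.* 35, 347–360.

[8] Krutto, A. (2018). Empirical cumulant function based parameter estimation in stable laws. *Acta Comment. Univ. Tartu. Math.* 22, 311–338.

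[9] Lember, J. and A. Krutto (2020). Estimating the logarithm of characteristic function and stability parameter for symmetric stable laws. arXiv:2008.04423.

[10] Mandelbrot, B. B. and J. W. Van Ness (1968). Fractional Brownian motions, fractional noises and applications. *SIAM Rev.* 10, 422–437.

[11] Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27, 309–330.

[12] Press, S. J. (1972). Estimation in univariate and multivariate stable distributions. *J. Amer. Statist. Assoc.* 67, 842–846.

[13] Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.* 13, 775–784.

[14] Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36, 546–551.

[15] Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* 126, 505–563.

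[16] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

[17] Zolotarev, V. M. (1986). *One-dimensional Stable Distributions*. Providence, RI: American Mathematical Society.
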